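\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}
\title{Compressive and Cyclic Gradient Coding under Byzantine Attacks:
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Li, Allouah, Guerraoui,
Skoglund and Xiao for Com-LAD, a method for distributed training (DT) that
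combines cyclic gradient coding, unbiased compression and robust aggregation.
The original proof averages over the random assignment of tasks to the honest
devices and passes through four lemmas and several matrix-norm estimates. We
give a short, self-contained proof with the same constants and the same range
of learning rates. It rests on one observation: the errors of all the coded
vectors sum to zero, so the total error of the honest devices is minus the
total error of the vectors that the Byzantine devices should have computed.
Hence only the variance of a single coded vector has to be calculated.
Furthermore, the proof shows that the random task assignment is unnecessary
and that the theorem holds with smaller constants.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} training (DT) lets a server share the work of
computing gradients among many devices. Two difficulties come with this. First,
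some devices may be Byzantine and return arbitrary vectors. A robust aggregation
rule limits their influence, but its error grows with the spread of the honest
messages \cite{fixing}. Second, the messages often have to be compressed, which
increases that spread.

Li, Allouah, Guerraoui, Skoglund and Xiao \cite{lad} reduce the spread by
letting each device average the gradients of $d$ data subsets chosen by a cyclic
code. Their method is called LAD, or Com-LAD when the averages are compressed.
Their main theorem \cite[Theorem~1]{lad} bounds the average squared gradient
norm of Com-LAD for smooth, possibly non-convex losses.

The difficulty in this theorem is that the coded vectors are dependent, while
the bound requires control of their average over the honest devices. In
\cite{lad}, the tasks of the honest devices are treated as a random set of rows
of the coding matrix. The second moment of their sum is computed by counting
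pairs of ones in each column, and is transferred to the gradients through
Frobenius norms. The variance of one coded vector is calculated separately, and
the compression error is split off in several stages.

\textbf{Contributions.} We prove the same theorem without computing the
correlation between any two coded vectors. The code uses every subset equally
often, so the errors of the $N$ coded vectors sum to zero. The honest sum can
therefore be replaced by minus the Byzantine sum, which has few enough terms for
the triangle inequality to suffice. This one-line identity takes the place of
\cite[Lemma~1]{lad} and of all the matrix estimates. Passing to the complement
also gives the variance of one coded vector, and the compression errors enter
through orthogonality. The complete proof consists of
Appendices~\ref{app:code}--\ref{app:thm} and uses no outside result beyond
elementary inequalities.

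As by-products, the condition of the theorem is relaxed to $\kappa\delta<1$,
where $\kappa$ is the robustness coefficient and $\delta$ the compression
parameter, and the error term of LAD is reduced from order $d^{-1/2}$ to order
$d^{-1}$. A short supplement extends the theorem to an adversary that selects
the Byzantine devices after seeing all messages.

\section{Related Work}
\subsection{Byzantine-Robust DT}
\textbf{Robust aggregation rules.} In \cite{fixing}, $\kappa$-robustness is
introduced as a common criterion for aggregation rules. In \cite{tight}, robust
gradient descent is analyzed when the heterogeneity may grow with the gradient
norm. In \cite{bucketing}, the server averages random groups of messages to
reduce their variance before aggregation. In \cite{rammal}, robust aggregation
is combined with compressed communication.

\textbf{Gradient coding.} In \cite{draco}, redundant computation lets the server
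recover the exact gradient. In \cite{cra} and \cite{lad}, the redundancy serves
to bring the honest messages closer together. The closest work to ours is
\cite{lad}, to which the methods and the convergence bound are due. We know of
no other proof of that bound.

\subsection{Proof Techniques}
In \cite{biased}, gradient descent is analyzed with biased and noisy gradients,
and in \cite{inexact}, Byzantine-robust optimization is reduced to optimization
with inexact gradients. In \cite{unified}, robust stochastic gradient descent is
analyzed when the devices have independent gradient noise. This hypothesis fails
for Com-LAD, whose devices share a random permutation.

The individual tools that we use are standard. The variance bound in
Lemma~\ref{lem:code} is the classical formula for sampling without replacement;
see, e.g., \cite[Lemma~1]{rr}. Controlling the mean of a large subset through
its complement is familiar from robust mean estimation \cite{resilience}. Our
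final descent step follows \cite[Appendix~F]{lad}. The simplification lies in
the estimates that precede this step, which occupy Appendices~A, B, C and~E of
\cite{lad}.

\section{Problem Model}
\subsection{DT Systems}
A server and $N$ devices minimize
\[
F(\x)=\sum_{k=1}^N f_k(\x),\qquad \x\in\mathbb{R}^Q,
\]
where the differentiable function $f_k$ is the loss on the $k$-th data subset.
Every device stores all the subsets.

\subsection{Byzantine Attacks}
In iteration $t$, the devices are partitioned into an honest set $\cH^t$ of size
$H$ and a Byzantine set $\cB^t$ of size $N-H$, with $N/2<H<N$. The partition may
change with $t$ and is hidden from the server. If fewer devices misbehave, we
count some honest ones as Byzantine.

\begin{definition}[$\kappa$-robustness \cite{fixing}]\label{def:rob}
Let $\kappa\ge0$. A rule $\mathrm{agg}$ is $\kappa$-robust if, for all
$\z_1,\dots,\z_N\in\mathbb{R}^Q$ and every set $S$ of $H$ indices,
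\[
\|\mathrm{agg}(\z_1,\dots,\z_N)-\bar\z_S\|^2
\le\frac{\kappa}{H}\sum_{i\in S}\|\z_i-\bar\z_S\|^2,
\]
where $\bar\z_S=\frac1H\sum_{i\in S}\z_i$.
\end{definition}

\subsection{Communication Bottleneck}
To save bandwidth, a device may apply a random map to its vector before
uploading it.

\begin{definition}[Unbiased compression]\label{def:com}
A random map $\mathcal{C}$ is an unbiased compression function with parameter
$\delta\ge0$ if $\E\,\mathcal{C}(\g)=\g$ and
$\E\|\mathcal{C}(\g)-\g\|^2\le\delta\|\g\|^2$ for all $\g\in\mathbb{R}^Q$.
\end{definition}

\section{The Methods with and without Compressed Communication}
\label{sec:method}
We recall Com-LAD from \cite{lad}. Fix a computational load
$d\in\{1,\dots,N\}$, a learning rate $\gamma>0$ and an initial model $\x^0$. In
iteration $t$, the server draws two independent uniform permutations
$(\mathcal{T}_i^t)_i$ and $\p^t=(p_k^t)_k$ of $\{1,\dots,N\}$. The task of
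device $i$ is the cyclic interval
$S_i^t=\{\mathcal{T}_i^t,\dots,\mathcal{T}_i^t+d-1\}$, taken modulo $N$. Its
coded vector and compressed message are
\[
\g_i^t=\frac1d\sum_{k\in S_i^t}\nabla f_{p_k^t}(\x^t),\qquad
\hat\g_i^t=\mathcal{C}(\g_i^t).
\]
These are defined for all $N$ devices. An honest device uploads $\hat\g_i^t$. A
Byzantine device uploads any vector instead, possibly with knowledge of all
other messages. The server applies a $\kappa$-robust rule to the $N$ uploads,
obtains $\hat\g^t$, and sets
\[
\x^{t+1}=\x^t-\gamma\hat\g^t.
\]
LAD is the case without compression, where $\delta=0$.

Two conventions are used implicitly in \cite[Appendix~C]{lad}, and we state them
here. The honest set is chosen before $\p^t$ is drawn, and the devices compress
with fresh, mutually independent randomness. We write $\E_t$ for the expectation
conditioned on the earlier iterations, on $\cH^t$, and on the tasks
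$S_1^t,\dots,S_N^t$. Under this conditioning, $\p^t$ is uniform.

\section{Convergence Analysis}
In this section, we establish the convergence of Com-LAD and then specialize it
to LAD. The assumptions are those of \cite{lad}.

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $\x,\mathbf{y}$,
\[
F(\mathbf{y})\le F(\x)+\langle\nabla F(\x),\mathbf{y}-\x\rangle
+\frac L2\|\mathbf{y}-\x\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:het}
With $\bmu^t=\frac1N\nabla F(\x^t)$, every iterate satisfies
\[
\frac1N\sum_{k=1}^N\|\nabla f_k(\x^t)-\bmu^t\|^2\le\beta^2.
\]
\end{assumption}

\begin{assumption}\label{as:low}
The loss $F$ is bounded below by a constant $F^*$.
\end{assumption}

We use the abbreviations
\[
\rho\triangleq\frac{N-d}{d(N-1)}\le\frac1d,\qquad
\phi\triangleq\frac{N-H}{H}<1.
\]
Two lemmas prepare the main theorem. The first contains all that we need to know
about the code.

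\begin{lemma}\label{lem:code}
The coded vectors satisfy $\sum_{i=1}^N(\g_i^t-\bmu^t)=\mathbf{0}$. Moreover,
$\E_t\g_i^t=\bmu^t$ and $\E_t\|\g_i^t-\bmu^t\|^2\le\rho\beta^2$ for every $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $a=\rho\beta^2$, $b=\delta(\|\bmu^t\|^2+a)$ and
$\bar\g^t=\frac1H\sum_{i\in\cH^t}\hat\g_i^t$. Then $\E_t\bar\g^t=\bmu^t$, and
\begin{align}
\E_t\|\hat\g^t-\bar\g^t\|^2&\le\kappa(a+b),\label{eq:agg}\\
\E_t\|\bar\g^t\|^2&\le\|\bmu^t\|^2+\phi^2a+b/H.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

In our notation, the constants in (21), (22), (24) and (25) of \cite{lad} read
\begin{equation}\label{eq:const}
\begin{aligned}
\kappa_1&=4\beta^2\Big[\Big(1+\frac1H\Big)\frac{N\delta}{d}+\frac NH\rho\Big],\\
\kappa_2&=\frac4{N^2}\Big[\Big(1+\frac1H\Big)\frac{N\delta}{d}+\phi\rho\Big],\\
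\kappa_3&=4\beta^2\Big[\frac{N\delta}{Hd}+\phi\rho\Big],\\
\kappa_4&=\frac2{N^2}+\frac4{N^2}\Big[\frac{N\delta}{Hd}+\phi\rho\Big].
\end{aligned}
\end{equation}
Since $\rho,\phi\le1$ and $d,H\le N$, a term-by-term comparison gives
\begin{equation}\label{eq:need}
\begin{aligned}
\kappa_1&\ge(1+\delta)\rho\beta^2,& N^2\kappa_2&\ge\delta,\\
\kappa_3&\ge(\phi^2+\delta/H)\rho\beta^2,& N^2\kappa_4&\ge1+\delta/H.
\end{aligned}
\end{equation}

\begin{theorem}[Convergence of Com-LAD]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:low} hold. Let
$\kappa_1,\dots,\kappa_4$ be given by \eqref{eq:const} or, more generally, be
any numbers satisfying \eqref{eq:need} with $\kappa_2>0$. Suppose that
\[
\sqrt{\kappa\kappa_2}<\frac1N,\qquad
0<\gamma<\frac{\frac1N-\sqrt{\kappa\kappa_2}}{L\kappa\kappa_2+L\kappa_4}.
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\x^t)\|^2
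\le\frac{F(\x^0)-F^*}{T\gamma A}+\frac RA,
\end{equation}
where
\begin{align*}
A&\triangleq\frac1N-\sqrt{\kappa\kappa_2}-\gamma(L\kappa\kappa_2+L\kappa_4)>0,\\
R&\triangleq\frac{\kappa_1\sqrt\kappa}{2\sqrt{\kappa_2}}
+\gamma(L\kappa\kappa_1+L\kappa_3).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

With the constants \eqref{eq:const}, this is exactly \cite[Theorem~1]{lad}.
These constants have $\kappa_2=0$ only when $\delta=0$ and $d=N$. Then
$\kappa_1=0$ as well, and the fraction in $R$ is read as zero.

\begin{corollary}[Convergence of LAD {\cite[Theorem~2]{lad}}]\label{cor:lad}
For $\delta=0$, Theorem~\ref{thm:main} holds with $\kappa_1,\dots,\kappa_4$
replaced by
\begin{align*}
\xi_1&=4\beta^2\rho N/H,& \xi_2&=4\phi\rho/N^2,\\
\xi_3&=8\beta^2\phi\rho,& \xi_4&=(2+8\phi\rho)/N^2.
\end{align*}
\end{corollary}
\begin{proof}
These numbers satisfy \eqref{eq:need} with $\delta=0$. For $d=N$, they coincide
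with \eqref{eq:const}.
\end{proof}

\begin{remark}
The proof conditions on the tasks and uses only that each task has $d$ elements
and each index lies in $d$ tasks. Thus any fixed assignment with these two
properties will do, and the server need not draw $(\mathcal{T}_i^t)_i$.
\end{remark}

The error term $R/A$ in \eqref{eq:main} can be reduced by choosing the constants
differently.

\begin{corollary}\label{cor:sharp}
Suppose that $\kappa>0$ and $\kappa\delta<1$. Take $\kappa_1,\kappa_3,\kappa_4$
equal to their lower bounds in \eqref{eq:need}, and take
$\kappa_2=(1+\kappa\delta)^2/(4\kappa N^2)$. Then \eqref{eq:main} holds for all
sufficiently small $\gamma$, and
\[
\lim_{\gamma\to0}\frac RA
=\frac{2N^2\kappa(1+\delta)\rho\beta^2}{1-\kappa^2\delta^2}.
\]
\end{corollary}
\begin{proof}
We have $N^2\kappa_2\ge\delta$ because $(1+\kappa\delta)^2\ge4\kappa\delta$, and
$\sqrt{\kappa\kappa_2}=(1+\kappa\delta)/(2N)<1/N$. As $\gamma\to0$, we have
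$A\to(1-\kappa\delta)/(2N)$ and $R\to N\kappa\kappa_1/(1+\kappa\delta)$.
\end{proof}

By comparison, the constants \eqref{eq:const} require $\kappa\delta<d/(4N)$. For
example, the values $\kappa=1.5$ and $\delta=0.5$ of \cite[Fig.~3]{lad} violate
that requirement for every $d$, but are covered by Corollary~\ref{cor:sharp}.
For LAD with $d<N$, the limit above is $2N^2\kappa\rho\beta^2$, whereas the
error term in Corollary~\ref{cor:lad} is at least
$N^2\beta^2\sqrt{\kappa\rho/\phi}$. The dependence on the load is thus improved
from $\sqrt\rho$ to $\rho$.

Finally, the convention on the honest set in Section~\ref{sec:method} can be
dropped. This extension is not used in the results above.

\begin{corollary}\label{cor:adapt}
With the constants \eqref{eq:const}, Theorem~\ref{thm:main} remains true if
$\cB^t$ is selected after $\p^t$ and $\hat\g_1^t,\dots,\hat\g_N^t$ are revealed.
\end{corollary}
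\begin{proof}
See Appendix~\ref{app:adapt}.
\end{proof}

\section{Conclusions}
This paper gave a short proof of the convergence theorem for Com-LAD. The
dependence among the coded vectors was handled by the single fact that their
errors sum to zero, which removed the average over task assignments and the
matrix estimates from the analysis. The resulting argument recovered the
original bound exactly, and also provided a weaker condition and a smaller error
term.

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Throughout the appendices, we omit the superscript $t$ where possible. The
vectors $\bu_k=\nabla f_{p_k}(\x)-\bmu$ sum to zero, and
$\g_i-\bmu=\frac1d\sum_{k\in S_i}\bu_k$. Each index lies in exactly $d$ tasks,
so $\sum_i(\g_i-\bmu)=\sum_k\bu_k=\mathbf{0}$.

Since $\p$ is uniform, $\E_t\bu_k=\mathbf{0}$, which gives $\E_t\g_i=\bmu$.
Also, $\E_t\langle\bu_k,\bu_l\rangle$ has one common value $-c$ for all
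$k\ne l$. Hence, for any fixed set $S$ of $n$ indices,
\[
\E_t\Big\|\sum_{k\in S}\bu_k\Big\|^2
=-\E_t\Big\langle\sum_{k\in S}\bu_k,\sum_{l\notin S}\bu_l\Big\rangle
=n(N-n)c.
\]
Taking $n=1$ gives $(N-1)c\le\beta^2$ by Assumption~\ref{as:het}. Taking $S=S_i$
then gives $\E_t\|\g_i-\bmu\|^2=(N-d)c/d\le\rho\beta^2$. \qed

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
Given $\p$, the compression errors $\bn_i=\hat\g_i-\g_i$ are independent and
have mean zero. They are therefore orthogonal, for the inner product
$\E_t\langle\cdot,\cdot\rangle$, to each other and to every function of $\p$. By
Definition~\ref{def:com} and Lemma~\ref{lem:code},
\begin{equation}\label{eq:one}
\E_t\|\bn_i\|^2\le\delta\,\E_t\|\g_i\|^2\le b,\quad
\E_t\|\hat\g_i-\bmu\|^2\le a+b.
\end{equation}
The mean of a family of vectors minimizes the sum of squared distances to them.
Thus Definition~\ref{def:rob} gives
$\|\hat\g-\bar\g\|^2\le\frac\kappa H\sum_{i\in\cH}\|\hat\g_i-\bmu\|^2$, and
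\eqref{eq:agg} follows from \eqref{eq:one}.

Next, the zero-sum identity of Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:key}
\bar\g=\bmu-\frac1H\sum_{j\in\cB}(\g_j-\bmu)+\frac1H\sum_{i\in\cH}\bn_i.
\end{equation}
The two sums have mean zero and are orthogonal. The first has $N-H$ terms, so
its second moment is at most $(N-H)^2a$ by the triangle inequality in $L^2$. The
second has second moment at most $Hb$ by orthogonality. This proves
$\E_t\bar\g=\bmu$ and \eqref{eq:mean}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Put $G=\|\nabla F(\x^t)\|=N\|\bmu\|$ and $\be=\hat\g-\bar\g$. By
Lemma~\ref{lem:mom} and \eqref{eq:need},
\begin{equation}\label{eq:two}
\E_t\|\be\|^2\le\kappa(\kappa_1+\kappa_2G^2),\quad
\E_t\|\bar\g\|^2\le\kappa_3+\kappa_4G^2.
\end{equation}
By Assumption~\ref{as:smooth}, the Cauchy--Schwarz inequality and
$\|\hat\g\|^2\le2\|\bar\g\|^2+2\|\be\|^2$,
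\begin{align*}
F(\x^{t+1})\le{}&F(\x^t)-\gamma\langle\nabla F(\x^t),\bar\g\rangle
+\gamma G\|\be\|\\
&+L\gamma^2\big(\|\bar\g\|^2+\|\be\|^2\big).
\end{align*}
Here $\E_t\langle\nabla F(\x^t),\bar\g\rangle=G^2/N$, and
\[
G\,\E_t\|\be\|\le\sqrt{\kappa(\kappa_1G^2+\kappa_2G^4)}
\le\sqrt{\kappa\kappa_2}\,G^2+\frac{\kappa_1\sqrt\kappa}{2\sqrt{\kappa_2}},
\]
where the last step is checked by squaring. (If $\kappa_1=\kappa_2=0$, the
left-hand side is zero.) Together with \eqref{eq:two}, this yields
\[
\gamma AG^2\le F(\x^t)-\E_tF(\x^{t+1})+\gamma R.
\]
Since $A>0$ and $F\ge F^*$, induction on $t$ shows that $\E F(\x^t)$ is finite.
Taking expectations, summing over $t=0,\dots,T-1$, using $F(\x^T)\ge F^*$ and
dividing by $T\gamma A$ gives \eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor:adapt}}\label{app:adapt}
We use the following result of \cite{fixing}: every rule satisfying
Definition~\ref{def:rob} has $\kappa\ge(N-H)/(2H-N)$. In particular,
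$\kappa\ge\phi$.

Now let $\E_t$ condition only on the earlier iterations and the tasks.
Lemma~\ref{lem:code} and \eqref{eq:one} still hold for all $N$ devices. Consider
the attack-free average
\[
\tilde\g=\frac1N\sum_{i=1}^N\hat\g_i=\bmu+\frac1N\sum_{i=1}^N\bn_i.
\]
It satisfies $\E_t\tilde\g=\bmu$ and
$\E_t\|\tilde\g\|^2\le\|\bmu\|^2+b/N\le\kappa_3+\kappa_4G^2$.

For any choice of $\cB$, we have
$\bar\g-\tilde\g=-\frac1H\sum_{j\in\cB}(\hat\g_j-\tilde\g)$. The
Cauchy--Schwarz inequality and Definition~\ref{def:rob} give, respectively,
\begin{align*}
\|\bar\g-\tilde\g\|^2&\le\frac\phi H\sum_{j\in\cB}\|\hat\g_j-\tilde\g\|^2,\\
\|\hat\g-\bar\g\|^2&\le\frac\kappa H\sum_{i\in\cH}\|\hat\g_i-\tilde\g\|^2.
\end{align*}
As $\phi\le\kappa$ and $N<2H$, it follows that
\[
\|\hat\g-\tilde\g\|^2
\le\frac{2\kappa}H\sum_{i=1}^N\|\hat\g_i-\tilde\g\|^2
\le\frac{4\kappa}N\sum_{i=1}^N\|\hat\g_i-\bmu\|^2.
\]
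Hence $\E_t\|\hat\g-\tilde\g\|^2\le4\kappa(a+b)$. The constants
\eqref{eq:const} satisfy $\kappa_1\ge4(1+\delta)\rho\beta^2$ and
$N^2\kappa_2\ge4\delta$, so $4(a+b)\le\kappa_1+\kappa_2G^2$. Therefore
\eqref{eq:two} holds with $\tilde\g$ in place of $\bar\g$, and the rest of
Appendix~\ref{app:thm} applies unchanged. \qed

\end{document}
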